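\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Heterogeneity Thresholds for Adaptive Federated Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AdaFBiO algorithm averages locally computed hypergradients and preconditions them with a matrix chosen by the server. Its guarantee is stated for arbitrary adaptive matrices and arbitrary bounded heterogeneity $\delta$. We show that this guarantee fails even for two noise-free clients that share a solution, with a strongly convex quadratic objective on which the non-adaptive algorithm converges. We then determine how much heterogeneity each family of matrices tolerates on strongly convex problems with a shared solution. Let $\chi$ bound the condition number of the matrices, let $\kappa$ be that of the objective, and put $\theta=(\kappa-1)/(\kappa+1)$. The threshold for $\delta$ has order $1$ for scalar matrices, $\chi^{-1/2}$ for full matrices, and $\chi^{-\Theta(\theta)}/\log\chi$ for diagonal matrices. For $\kappa=1$ in dimension $d$, the diagonal threshold is $\Theta(1/\log\min\{d,\chi\})$. Below the thresholds, a variant using at most twice as many samples needs $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ rounds. Above them, admissible matrices keep every iterate away from stationarity.
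\end{abstract}

\section{Introduction}
In federated bilevel optimization, $M$ clients cooperate to solve
\begin{align}\label{eq:P}
\min_{x\in\R^d}\ &F(x):=\frac1M\sum_{m=1}^M f^m(x,y^*(x)) &&\text{(Upper-Level)}\\
\text{s.t. }&y^*(x)=\arg\min_{y\in\R^p}\frac1M\sum_{m=1}^M g^m(x,y), &&\text{(Lower-Level)}\nonumber
\end{align}
where $f^m$ and $g^m$ are expectations over the data of client $m$. The AdaFBiO algorithm of Huang \cite{huang} combines two design choices.

\textbf{1). Local Hypergradients.} Each client differentiates through its own lower-level function, and estimates
\[
\hat\nabla f^m=\nabla_xf^m-\nabla^2_{xy}g^m\,(\nabla^2_{yy}g^m)^{-1}\nabla_yf^m .
\]
The averaged iterate therefore follows the field $V(x):=\frac1M\sum_m\hat\nabla f^m(x,y^*(x))$.

\textbf{2). Unified Adaptive Matrices.} In each round the server may pick any matrix $A_t\succeq\rho I$, which all clients use as a preconditioner. The analysis assumes nothing about how $A_t$ is produced.

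Theorem 1 of \cite{huang} claims an $\epsilon$-stationary point after $\tilde O(\epsilon^{-3})$ samples and $\tilde O(\epsilon^{-2})$ rounds. The proof of its Lemma 5 identifies $V$ with $\nabla F$, and these fields are known to differ for heterogeneous clients \cite{fednest,chm}. One might expect the only damage to be a shifted limit point. The guarantee would then survive when the clients share a solution, since $V$ and $\nabla F$ both vanish there. However, $V$ need not be a gradient field, and a changing preconditioner can exploit its rotational part. This leads to the following question.
\begin{center}
\begin{tcolorbox}
\textbf{For which levels of heterogeneity can local hypergradients be combined with arbitrary adaptive matrices?}
\end{tcolorbox}
\end{center}

\begin{table}[t]
\centering
\caption{Order of the largest heterogeneity $\delta\le1$ at which all matrix sequences in a family converge, under Assumptions \ref{a:reg}--\ref{a:mat}. The result stated in \cite{huang} allows every $\delta$. The middle column shows what Lemma \ref{l:bias} gives when combined with the classical criteria in Section \ref{s:rel}.}\label{tab}
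\medskip
\begin{tabular}{c|c|c}\hline
\textbf{Adaptive matrices}&\textbf{Classical sufficient level}&\textbf{Threshold (ours)}\\\hline
Scalar&$1$&$\Theta(1)$\\\hline
Diagonal, $\kappa=1$, dimension $\le d$&$\min\{d,\chi\}^{-1/2}$&$\Theta(1/\log\min\{d,\chi\})$\\\hline
Diagonal, any $\kappa$, any dimension&$\chi^{-1/2}$&$\chi^{-\Theta(\theta)}/\log\chi$\\\hline
Full&$\chi^{-1/2}$&$\Theta(\chi^{-1/2})$\\\hline
\end{tabular}
\end{table}

Table \ref{tab} gives our answer. We make three contributions.
\begin{itemize}
\item[(1)] We construct two-client problems on which adaptivity alone causes AdaFBiO to fail. The diagonal example superposes square waves placed on a Cantor set. It shows that the tolerance is polynomially small in $\chi$ for every fixed $\kappa>1$.
\item[(2)] We prove convergence below the thresholds. The upper and lower bounds agree up to constant factors, and up to the constant in the exponent in the third row. When $\kappa=1$, diagonal matrices thus tolerate $\chi=e^{\Theta(1/\delta)}$, whereas full matrices tolerate only $\chi=\Theta(\delta^{-2})$.
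\item[(3)] We obtain a result on coordinate relaxation that is of separate interest. Suppose a map on $\R^d$ has Euclidean Lipschitz constant $c/\log(2d)$. Then relaxation converges exponentially to its fixed point under arbitrary time-varying coordinate rates that are bounded below. The order $1/\log d$ is sharp.
\end{itemize}

\section{Related Works}\label{s:rel}
Three lines of work are close to ours.

\subsection{Federated Bilevel Algorithms}
FedNest \cite{fednest} and later methods \cite{lhh,xj,simfbo} communicate extra vectors in order to estimate the true hypergradient. Our lower bounds do not apply to them. That averaging local hypergradients creates a bias was observed in \cite{fednest,chm}. We study the case in which this bias vanishes at the solution. Non-conservative fields also arise from local steps in single-level federated learning \cite{cr}. The rotation studied here is present even without local steps.

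\subsection{Adaptive Gradient Algorithms}
Unified adaptive matrices were used in \cite{superadam}. Well-known failures of adaptive methods come from correlation between the matrix and the sampled gradient \cite{rkk}, or from matrices that differ across clients \cite{cll,drift}. Our examples have no noise and use one shared matrix. Surendran et al.\ \cite{sur} analyze biased adaptive methods through a descent condition imposed at each step. By the Kantorovich inequality, descent is guaranteed when the relative bias is $O(\chi^{-1/2})$. Our sufficient conditions for scalar and full matrices are of this classical kind. For diagonal matrices we allow individual steps to ascend and estimate the whole trajectory.

\subsection{Coordinate Relaxation}
Asynchronous iterations converge for maximum-norm contractions \cite{cm,bt}. This covers Euclidean Lipschitz constants below $d^{-1/2}$. A factor $\log d$ is known for linear Gauss--Seidel sweeps that visit each coordinate once \cite{osw,oz}, where it comes from triangular truncation \cite{kp}. Our example for $\kappa=1$ rests on the same phenomenon. We know of no earlier logarithmic guarantee for arbitrary rates and nonlinear maps, and of no earlier bound of the form $\chi^{-\Theta(\theta)}$. The proofs borrow Rademacher--Menshov chaining \cite{ks}, a dyadic form of Young's integration argument \cite{young}, the interpolation view of jump counts \cite{px}, and Datko's stability argument \cite{datko}.

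\section{Preliminaries}
\subsection{Notations}
Norms are Euclidean or spectral, and a bar denotes an average over clients. We write $a_+=\max\{a,0\}$. The relation $\asymp$ means equality up to constant factors, and $\tilde O$ suppresses logarithms. Constants $c,C$ may change from line to line.

\subsection{Assumptions}
Fix $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large absolute constant.
\begin{assumption}\label{a:reg}
For every sample, $\ell^{-1}I\preceq\nabla^2_{yy}g^m\preceq\ell I$, and $\nabla f^m$, $\nabla_yg^m$, $\nabla^2_{xy}g^m$, $\nabla^2_{yy}g^m$ are $\ell$-Lipschitz. These sampled derivatives are unbiased with variance at most $\sigma^2$. The expected functions satisfy $\|\nabla_yf^m\|\le\ell$ and $\|\nabla^2_{xy}g^m\|\le\ell$.
\end{assumption}
\begin{assumption}\label{a:het}
At every point, each of $\nabla_xf^m$, $\nabla_yf^m$, $\nabla_yg^m$, $\nabla^2_{xy}g^m$, $\nabla^2_{yy}g^m$ differs between any two clients by at most $\delta\in(0,1]$.
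\end{assumption}
\begin{assumption}\label{a:ben}
$F$ is $1$-strongly convex and $\kappa$-smooth. All $\nabla f^m$ and $\nabla_yg^m$ vanish at the solution, which we place at $(0,0)$. We write $\theta=(\kappa-1)/(\kappa+1)$.
\end{assumption}
\begin{assumption}\label{a:mat}
The adaptive matrices are symmetric and depend only on the past. They satisfy $\rho I\preceq A_t\preceq\chi\rho I$ with $\chi\ge2$, and $B_t=b_tI$ with $0<\rho\le b_t\le\hat b$.
\end{assumption}
Assumptions \ref{a:reg}, \ref{a:het} and \ref{a:mat} are Assumptions 1--4, 7 and 6 of \cite{huang}, with an upper bound on $A_t$ added. We consider three families for $A_t$: \emph{scalar}, \emph{diagonal} and \emph{full} (no further restriction).

Assumption \ref{a:ben} makes the lower bounds stronger. Without a shared solution no $\delta>0$ is safe. To see this, take $f^1=\frac{x^2}2-\frac{\delta^2}4\sin x$, $f^2=f^1+\delta y$, $g^1=\frac{y^2}2-\delta y\sin x$ and $g^2=\frac{y^2}2$. Then $F=x^2/2$, but the algorithm never leaves the nonzero root of $V(x)=x-\frac{\delta^2}4\cos x$.

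\subsection{The AdaFBiO Algorithm}
Write $z=(x,y)$ and $G^m=(\hat\nabla f^m,\nabla_yg^m)$. The estimator $G^m(z;\xi)$ uses sampled derivatives and replaces the inverse Hessian by
\[
\frac K\ell\prod_{i=1}^k\Big(I-\frac1\ell\nabla^2_{yy}g^m(z;\zeta_i)\Big),\qquad k\text{ uniform on }\{0,\dots,K-1\}.
\]
Different factors use independent samples, and $\xi$ collects all the samples together with $k$. Put $\Lambda_t=\eta_t\,\mathrm{diag}(\gamma A_t^{-1},\lambda B_t^{-1})$ and $\Gamma_t=\mathrm{diag}(\beta_tI_d,\alpha_tI_p)$. Algorithm \ref{alg} states AdaFBiO in this notation, with gradient estimates $\omega^m_t=(w^m_t,v^m_t)$.

\begin{algorithm}[h]
\caption{AdaFBiO \cite{huang}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z_1^m=z_1$, let $\omega_1^m$ be the mean of $q$ draws of $G^m(z_1;\xi)$, and choose $A_1,B_1$.
\FOR{$t=1,\dots,T$}
\STATE If $q\mid t$, the server chooses $A_t,B_t$ and sets $z^m_{t+1}=\bar z_t-\Lambda_t\bar\omega_t$ for all $m$.
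\STATE Otherwise the matrices are kept, and $z^m_{t+1}=z^m_t-\Lambda_t\omega^m_t$.
\STATE With a fresh $\xi$, set $\omega^m_{t+1}=G^m(z^m_{t+1};\xi)+(I-\Gamma_{t+1})\big(\omega^m_t-G^m(z^m_t;\xi)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We fix a deterministic schedule satisfying, uniformly in $t$,
\begin{equation}\label{eq:sch}
\begin{gathered}
q=\lceil T^{1/3}\rceil,\qquad \eta_t\asymp T^{-1/3},\qquad \alpha_t,\beta_t\asymp T^{-2/3},\\
K=\lceil\ell^2\log(\ell^3T)\rceil,\qquad\lambda\asymp K^{-3},\qquad\gamma=\tau\lambda,
\end{gathered}
\end{equation}
where $\tau\in(0,1]$ does not depend on $T$. These are the orders in Theorem 1 and Remark 2 of \cite{huang}, with $n=q^3$ there. That theorem prints $\lambda=\tau\gamma$, but its proof uses $\gamma=\tau\lambda$.

When $q\mid t$, the difference in line 5 spans the jump to the averaged iterate. The \emph{batched version} averages line 5 over $q$ samples at these steps only, which at most doubles the sample count. A mini-batched correction at synchronization also appears in \cite{mixvr}.

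In either version, the averaged iterate satisfies
\begin{equation}\label{eq:it}
\bar x_{t+1}=\bar x_t-h_tP_t\big(V(\bar x_t)+\varepsilon_t\big),\qquad I\preceq P_t\preceq\chi I,
\end{equation}
with $h_t=\gamma\eta_t/(\chi\rho)$, $P_t=\chi\rho A_t^{-1}$ and $\varepsilon_t=\bar w_t-V(\bar x_t)$. We use the same three family names for $P_t$.

\section{Hard Federated Bilevel Problems}\label{s:hard}
We first show how two clients can add any small rotation to a quadratic objective. We then choose the quadratic and the rotation.

\subsection{Adding a Rotation}
Let $Q$ be symmetric with $I\preceq Q\preceq\min\{\kappa,2\}I$. Let $N$ be skew-symmetric with $\|N\|\le\nu$, where $0<\nu\le1$. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\phi(x)=\varphi(\|x\|/\nu)x$. With $p=d$, define
\begin{equation}\label{eq:inst}
\begin{aligned}
f^1&=\tfrac12x^TQx,& g^1&=\tfrac12\|y\|^2-2\langle y,N\phi(x)\rangle,\\
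f^2&=\tfrac12x^TQx+2\langle\phi(x),\phi(y)\rangle,\qquad& g^2&=\tfrac12\|y\|^2 .
\end{aligned}
\end{equation}
Only client 1 knows how $y$ responds to $x$, and only client 2 has a loss that depends on $y$. Neither of them sees the implicit part of the hypergradient.

\subsection{Matrices for the Diagonal Case}
Let $r\ge60$ be an integer and $n=2^{2r+3}$. Identify $\R^n$ with the sequences $(x_i)_{i\in\mathbb Z}$ such that $x_{i+n}=-x_i$. For a function $k$ supported in $[-n/4,n/4]$, define
\[
(C_kx)_i=\frac12\sum_{l\in\mathbb Z}\big[k(l+\tfrac12)-k(l-\tfrac12)\big]x_{i+l}.
\]
The shift is orthogonal. Hence $C_k$ is symmetric for odd $k$ and skew-symmetric for even $k$.

Put $\theta_0=\min\{\theta,1/3\}$. If $\theta>0$, let $L=\lceil16/\theta_0\rceil$, $R=2^{L+2}$ and $J=\lfloor r/(L+2)\rfloor$, so that $R^J\le2^r$. With the trapezoid $\psi(t)=\min\{1,(2-|t|)_+\}$, set
\begin{align*}
Z&=\Big\{\sum_{j=1}^Ja_jR^j:\ a_j\in\{0,1\}\Big\},& k_+(t)&=\frac1L\sum_{j=1}^J\sum_{l=1}^L\psi\Big(\frac{t-R^j}{2^lR^{j-1}}\Big),\\
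k_{\rm o}(t)&=k_+(t)-k_+(-t),& k_{\rm e}(t)&=\frac1r\sum_{l=1}^r\psi\Big(\frac t{2^{r+l}}\Big).
\end{align*}
If $\theta=0$, take $J=0$, $Z=\{0\}$ and $k_{\rm o}=0$. Finally, let
\begin{equation}\label{eq:QN}
Q=\frac{I-C_{k_{\rm o}}}{1-\theta_0},\qquad N=-\frac{5\,C_{k_{\rm e}}}{(1-\theta_0)|Z|}.
\end{equation}
The iterate will be a sum of square waves whose jumps lie on a translate of the Cantor set $Z$. The matrix $Q$ is designed so that advancing these jumps one at a time leaves $x^TQx$ unchanged. A very weak rotation can then drive the pattern forever.

\section{Theoretical Analysis}
We state four lemmas and then the two main theorems. The Appendix contains the proofs.

\begin{lemma}\label{l:bias}
Under Assumptions \ref{a:reg}--\ref{a:ben}, the bias $e=V-\nabla F$ satisfies $e(0)=0$ and is $C\delta$-Lipschitz, where $C$ depends only on $\ell$.
\end{lemma}

\begin{lemma}\label{l:emb}
Problem \eqref{eq:inst} satisfies Assumptions \ref{a:reg}--\ref{a:ben} with $\sigma=0$ whenever $C_0\nu\le\delta$, where $C_0\ge1$ is absolute. It has $F(x)=\frac12x^TQx$, and $V(x)=(Q+N)x$ for $\|x\|\le\nu$. Moreover, $G^m(z;\xi)=G^m(z)$ for every $\xi$.
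\end{lemma}

Consider the recursion $x_{t+1}=x_t-h_tP_t(Sx_t+\varepsilon_t)$ with $h_t>0$. Suppose that $x_t$ is observed, and $P_t$ may be changed, only at certain decision times, the first being $t=1$. Call $S$ \emph{steerable} by a family if there are $x_1$, positive numbers $\varrho_0,\varrho_1,\epsilon_0$ and a rule for choosing $P_t$ in that family with the following property. If all $\|\varepsilon_t\|\le\epsilon_0$, and the steps $h_t$ between consecutive decisions sum to at most $\epsilon_0$, then $\varrho_0\le\|x_t\|\le\varrho_1$ for all $t$. Steerability is preserved when $S$ is multiplied by a positive number. By rescaling $x$, we may prescribe $\varrho_1$.

\begin{lemma}\label{l:steer}
(a) Let $\chi\ge11$, and on $\R^2$ let $Nx=\sqrt{10/(\chi-1)}\,x^\perp$, where $x^\perp$ is $x$ rotated by a right angle. Then $I+N$ is steerable by full matrices.

(b) The matrices \eqref{eq:QN} satisfy $I\preceq Q\preceq\min\{\kappa,2\}I$ and $\|N\|\le\frac{120}r2^{-r\theta/51}$. If $\chi\ge n^4$, then $Q+N$ is steerable by diagonal matrices.
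\end{lemma}

Call $V$ \emph{stable} for a family if there is $t_0>0$ such that every solution of $\dot x=-P(t)V(x)$, with piecewise constant $P(t)$ in that family, satisfies $\|x(t)\|\le\frac14\|x(0)\|$ for all $t\ge t_0$.

\begin{lemma}\label{l:stab}
Let $F$ be $1$-strongly convex and $\kappa$-smooth with minimizer $0$. Let $e$ be $\nu$-Lipschitz with $e(0)=0$. For an absolute $c>0$, the field $V=\nabla F+e$ is stable for
\begin{itemize}
\item[(a)] scalar matrices, if $\nu\le c$;
\item[(b)] full matrices, if $\nu\le c\chi^{-1/2}$;
\item[(c)] diagonal matrices, if $\nu\le c\chi^{-5\theta}/\log\chi$;
\item[(d)] diagonal matrices, if $\kappa=1$ and $\nu\le c/\log(2d)$. In this case $\|x(t)\|\le6\cdot2^{-t/2}\|x(0)\|$, whatever the value of $\chi$.
\end{itemize}
\end{lemma}

\subsection{Non-Convergence above the Thresholds}
\begin{theorem}\label{t:low}
There are absolute constants $c,C>0$ with the following property. Suppose that $\delta\le1$ and either
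\begin{itemize}
\item[(a)] the family is full and $\delta\ge C\chi^{-1/2}$, or
\item[(b)] the family is diagonal and $\delta\ge CD^{-c\theta}/\log D$ for some $D\in[2,\chi]$.
\end{itemize}
Then there is a noise-free two-client problem with quadratic $F$ that satisfies Assumptions \ref{a:reg}--\ref{a:ben}, with $d=2$ in case (a) and $d\le D$ in case (b), on which Algorithm \ref{alg} fails. Precisely, there are an initial point, a rule for choosing $A_t$ in the family, and $\epsilon_*,\tau_0>0$ such that
\[
\min_{1\le t\le T}\|\nabla F(\bar x_t)\|\ge\epsilon_*
\]
for every $\tau\le\tau_0$, all admissible $B_t$ and all sufficiently large $T$. The same holds for the batched version.
\end{theorem}

\begin{remark}
These problems satisfy all assumptions of \cite{huang}, and $\|A_t\|\le\chi\rho$. Theorem 1 of \cite{huang} would bound the average gradient norm by $\tilde O(T^{-1/3})$, so it is false. A larger $\tau$ does not help, because multiplying $A_t$ by $\tau/\tau_0$, which \cite{huang} permits, reproduces the same iterates. Once $\delta$ is small, Theorem \ref{t:up} shows that the non-adaptive algorithm converges on these very problems.
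\end{remark}

\subsection{Convergence below the Thresholds}
\begin{theorem}\label{t:up}
Let Assumptions \ref{a:reg}--\ref{a:mat} hold. Suppose that one of the conditions (a)--(d) of Lemma \ref{l:stab} holds with $\delta$ in place of $\nu$ and a sufficiently small $c=c(\ell)$. Then there is $\tau_0>0$ such that, for each $\tau\le\tau_0$ and each initial point, the batched version of Algorithm \ref{alg} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\bar x_t)\|^2=\tilde O(T^{-2/3}),
\]
uniformly over all rules for choosing $A_t$ in the corresponding family. Thus a uniformly random iterate has $\E\|\nabla F\|\le\epsilon$ after $\tilde O(\epsilon^{-3})$ samples per client and $\tilde O(\epsilon^{-2})$ rounds.
\end{theorem}
Here $\tau_0$ and the hidden constants may depend on the problem and on $\rho,\hat b,\chi$. The hidden constants also depend on $\tau$ and $z_1$.

\begin{remark}
Call $\delta\le1$ safe for a family if, on every problem satisfying Assumptions \ref{a:reg}--\ref{a:ben} and for all small $\tau$, the average in Theorem \ref{t:up} tends to zero for every initial point and every rule. Let $\delta^*$ be the supremum of the safe levels. The two theorems give Table \ref{tab}. In particular, for diagonal matrices,
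\[
\frac{c(\ell)\,\chi^{-5\theta}}{\log\chi}\le\delta^*\le\frac{C\chi^{-c\theta}}{\log\chi}.
\]
For the second row, where $d\ge2$, take $D=\min\{d,\chi\}$ and use conditions (c) and (d).
\end{remark}

\begin{remark}
Our rules are adversarial. They limit every analysis that uses only bounds on the spectrum of $A_t$ and its family, but a particular rule can do better. Consider the continuous-time form of the Adam-type example in \cite{huang}:
\[
\dot x_i=-\pi(a_i)V_i,\qquad \dot a_i=V_i^2-a_i,\qquad \pi(a)=(\sqrt a+\rho)^{-1},\qquad a_i(0)>0.
\]
The nonnegative function $\sum_i\big[V_i^2\pi(a_i)-\int_0^{a_i}s\pi'(s)ds\big]$ has derivative
\[
-2\langle\dot x,\dot V\rangle+\sum_i\pi'(a_i)(V_i^2-a_i)^2\le-2(1-\nu)\|\dot x\|^2 .
\]
So this flow cannot cycle when $\nu<1$. We do not claim a discrete-time result for that rule beyond Theorem \ref{t:up}.
\end{remark}

\section{Conclusion}
With local hypergradients, a guarantee that covers arbitrary adaptive matrices requires small heterogeneity, even when all clients share a solution. We determined the required level for scalar, diagonal and full matrices. For diagonal matrices it is logarithmic in $\chi$ at $\kappa=1$ and polynomial for every fixed $\kappa>1$. The exact exponent as a function of $\kappa$ remains open.

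\appendix
\section{Appendix}
We begin with estimates used in both theorems. By Assumption \ref{a:reg} and implicit differentiation, $y^*$ is $\ell^2$-Lipschitz. Each $G^m$ is Lipschitz, since its implicit term is a product of bounded Lipschitz factors. Define
\[
\vartheta^m_t=\omega^m_t-G^m(\bar z_t),\qquad l_t=\bar y_t-y^*(\bar x_t),\qquad a_t=\lambda\eta_t/b_t .
\]
For large $T$ we have $a_t\le1/\ell$, so an exact lower-level gradient step contracts by $1-a_t/\ell$. Also $\|\bar x_{t+1}-\bar x_t\|\le(\hat b/\rho)\tau a_t\|\bar w_t\|$. Therefore
\begin{equation}\label{eq:lag}
\|l_{t+1}\|\le(1-a_t/\ell)\|l_t\|+Ca_t\big(\|\bar\vartheta_t\|+\tau\|\bar w_t\|\big),\qquad
\|\varepsilon_t\|\le\|\bar\vartheta_t\|+C\|l_t\|,
\end{equation}
where $C$ is independent of $T$ and $\tau$.

\subsection{Proofs of Lemmas \ref{l:bias} and \ref{l:emb}}
\begin{proof}[Proof of Lemma \ref{l:bias}]
At $(x,y^*(x))$, write $X_m=\nabla^2_{xy}g^m$, $H_m=\nabla^2_{yy}g^m$ and $u_m=\nabla_yf^m$. Implicit differentiation gives $\nabla F=\overline{\nabla_xf}-\bar X\bar H^{-1}\bar u$. The matrices $X_m-\bar X\bar H^{-1}H_m$ average to zero, so
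\[
e=-\frac1M\sum_m\big(X_m-\bar X\bar H^{-1}H_m\big)\big(H_m^{-1}u_m-\bar H^{-1}\bar u\big).
\]
The two factors equal
\[
(X_m-\bar X)+\bar X\bar H^{-1}(\bar H-H_m)\quad\text{and}\quad H_m^{-1}(u_m-\bar u)+H_m^{-1}(\bar H-H_m)\bar H^{-1}\bar u .
\]
Each is bounded by $C\delta$ and is $C$-Lipschitz in $x$. Hence their product is $C\delta$-Lipschitz. At $x=0$ all $u_m$ vanish.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:emb}]
With absolute constants, $\|\phi\|\le2\nu$, $\|D\phi\|\le C$ and $\|D^2\phi\|\le C/\nu$. Thus $f^2-f^1$ has gradient of norm at most $C\nu$ and Hessian of norm at most $C$. The map $N\phi$ and its derivative are bounded by $C\nu$, and its second derivative by $C$. Also $\nabla^2_{yy}g^m=I$. This gives Assumptions \ref{a:reg} and \ref{a:het}.

We have $y^*(x)=N\phi(x)$. The vector $\phi(x)$ is a multiple of $x$, and $\phi(y^*(x))$ is a multiple of $Nx$. They are orthogonal, so $F=\frac12x^TQx$. All first derivatives vanish at the origin, which gives Assumption \ref{a:ben}.

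Since $\nabla_yf^1=0$ and $\nabla^2_{xy}g^2=0$, the implicit term vanishes on both clients for every Neumann index. Hence $G^m(z;\xi)=G^m(z)$ and $V(x)=Qx+D\phi(x)^T\phi(N\phi(x))$. This equals $(Q+N)x$ when $\|x\|\le\nu$.
\end{proof}

\subsection{Proof of Lemma \ref{l:steer}}
\begin{proof}[Proof of part (a)]
Let $\nu=\sqrt{10/(\chi-1)}\le1$ and $S=I+N$, and start with $\|x_1\|=2$. Let $x$ be the iterate at a decision time. If $\|x\|>2$, choose $P=I$, so that $\langle x,PSx\rangle=\|x\|^2$. Otherwise choose $P=I+(\chi-1)aa^T$, where $a$ is the unit vector along $\frac\nu2x-x^\perp$. Then
\[
\langle x,PSx\rangle=\Big(1-\frac{(\chi-1)\nu^2/4}{1+\nu^2/4}\Big)\|x\|^2\le-\|x\|^2 .
\]
Suppose $1\le\|x\|\le3$, and let $H\le\epsilon_0$ be the total step until the next decision. During this period the iterates move by $O(H)$, and the squared norm changes by $-2H\langle x,PSx\rangle+O(H\epsilon_0)$. The constants depend only on $\chi$. For small $\epsilon_0$, the norm therefore decreases if $\|x\|>2$ and increases otherwise. So it always stays within $O(\epsilon_0)$ of $2$.
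\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: norms.} Let $k(t)=\psi((t-t')/a)$ with integers $a\ge1$ and $t'$. The nonnegative sequence $k(l+\frac12)$ has sum $3a$, and its second differences have absolute sum at most $4/a$. At a frequency $\zeta$, put $\Omega=|1-e^{\mathrm i\zeta}|$. The Fourier symbol of $C_k$ then has modulus at most
\[
\tfrac12\min\{3a\Omega,\,4/(a\Omega)\}\le2\min\{a\Omega,\,1/(a\Omega)\}.
\]
The sum of this bound over distinct powers of two $a$ is at most $8$, whatever the centers $t'$. The widths occurring in $k_+$ are distinct powers of two, and so are those in $k_{\rm e}$. Hence
\[
\|C_{k_{\rm o}}\|\le16/L\le\theta_0,\qquad\|C_{k_{\rm e}}\|\le8/r .
\]
So $I\preceq Q\preceq\frac{1+\theta_0}{1-\theta_0}I=\min\{\kappa,2\}I$ and $\|N\|\le60/(r2^J)$. For $\theta>0$ we have $L+2\le17/\theta_0\le51/\theta$. Thus $2^J\ge\frac122^{r\theta/51}$, which also holds for $\theta=0$. This proves the norm bounds. It remains to steer
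\[
S=(1-\theta_0)(Q+N)=I-C_{k_{\rm o}}-\frac5{|Z|}C_{k_{\rm e}},\qquad\|S\|\le1+\frac13+\frac{40}r\le2 .
\]

\emph{Step 2: values of the kernels.} We claim that for $a,a'\in Z$,
\begin{equation}\label{eq:ker}
k_{\rm o}(a-a'\pm\tfrac12)=\mathrm{sign}(a-a'),\qquad k_{\rm e}(a-a'\pm\tfrac12)=1,
\end{equation}
where $\mathrm{sign}(0)=0$. The level-$j$ part of $k_+$ equals $1$ when $|t-R^j|\le2R^{j-1}$. It vanishes outside $(R^j/2,3R^j/2)$, and these intervals are disjoint. In particular $k_{\rm o}(\pm\frac12)=0$. If $a>a'$ and $j$ is their highest differing digit, then
\[
|a-a'\pm\tfrac12-R^j|\le\tfrac12+\sum_{1\le i<j}R^i\le2R^{j-1}.
\]
Together with oddness, this proves the first identity. The second holds because $k_{\rm e}=1$ on $[-2^{r+1},2^{r+1}]$ and $\max Z+1\le2^{r+1}$.

\emph{Step 3: a closed polygon.} For $b\in\mathbb Z$, let $s^b$ be the antiperiodic sequence with $s^b_i=1$ for $b-n<i\le b$. If $|b-i|\le n/4$, telescoping gives
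\begin{equation}\label{eq:tel}
s^b_i=\mathrm{sign}(b-i+\tfrac12),\qquad(C_ks^b)_i=k(b-i+\tfrac12).
\end{equation}
For $t=1,\dots,2n$, pass from $\sum_{a\in Z}s^{t-1+a}$ to $\sum_{a\in Z}s^{t+a}$ by changing one summand at a time. Changing the summand indexed by $a'$ raises coordinate $i=t+a'$ by $2$, and changes no other coordinate modulo $n$. Joining consecutive points gives a closed polygon with $E=2n|Z|$ axis-parallel edges of length $2$. Every coordinate is used by some edge.

Both endpoints of the edge just described have the form $\pi=\sum_as^{t+a-\iota_a}$ with $\iota_a\in\{0,1\}$. Put $u_a=a-a'-\iota_a+\frac12$. By \eqref{eq:tel} and \eqref{eq:ker},
\begin{equation}\label{eq:push}
(S\pi)_i=\sum_{a\in Z}\Big[\mathrm{sign}(u_a)-k_{\rm o}(u_a)-\frac5{|Z|}k_{\rm e}(u_a)\Big]=\pm1-5\le-4,
\end{equation}
since the first two terms cancel unless $a=a'$. By linearity, $(S\pi)_i\le-4$ on the whole edge.

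Every point $\pi$ of the polygon satisfies $2\le\|\pi\|\le|Z|\sqrt n$. For the lower bound, the coordinates $t-4,\dots,t-1$ equal $|Z|$ throughout stage $t$.

\emph{Step 4: following the polygon.} Start at a vertex. While the current edge raises coordinate $i$, let $P$ be diagonal with entry $\chi$ at $i$ (modulo $n$) and $1$ elsewhere. Move to the next edge at the first decision time at which $x_i$ has reached or passed its value at the end of the edge. Put $B=3|Z|\sqrt n$. Since $|Z|^2\le n/8$,
\[
12EB\sqrt n=72n^2|Z|^2\le n^4\le\chi .
\]
We prove by induction that every iterate is within maximum-norm distance $1/(2\sqrt n)$ of the current edge. Suppose this holds so far, and let $\epsilon_0\le1$. The Euclidean distances are then at most $\frac12$. By \eqref{eq:push} and $\|S\|\le2$, all steps up to the next iterate satisfy
\[
(Sx_t+\varepsilon_t)_i\le-1\ \text{ for the active }i,\qquad\|Sx_t+\varepsilon_t\|\le B .
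\]
Measure time by the sum of the steps $h_t$. The active coordinate advances at speed at least $\chi$. Each edge therefore takes time at most $3/\chi+\epsilon_0$, and the overshoot is at most $\chi B\epsilon_0$. An inactive coordinate moves at speed at most $B$, and has been inactive for at most $E$ edges. Its deviation from its value on the current edge is at most
\[
\chi B\epsilon_0+EB\Big(\frac3\chi+\epsilon_0\Big)\le\frac1{4\sqrt n}+(\chi+E)B\epsilon_0\le\frac1{2\sqrt n}
\]
for small $\epsilon_0$. The active coordinate starts within this tolerance of the edge and moves forward, so it also stays within tolerance. This closes the induction. Consequently $1\le\|x_t\|\le|Z|\sqrt n+1$ for all $t$.
\end{proof}

\subsection{Proof of Theorem \ref{t:low}}
\begin{proof}
Since $\delta\le1$, taking $C$ large forces $\chi$ in case (a), and $D$ in case (b), to exceed any prescribed constant. In case (a), use $Q=I$ and Lemma \ref{l:steer}(a). In case (b), use Lemma \ref{l:steer}(b) with the largest $r$ such that $n^4=2^{8r+12}\le D$. Then $r\ge\max\{60,\frac19\log_2D\}$, so $\|N\|=O(D^{-\theta/459}/\log D)$. Taking $c=1/459$ and $C$ large gives $\|N\|\le\nu:=\delta/C_0$ in both cases, and Lemma \ref{l:emb} applies.

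Scale the steering rule so that $\varrho_1=\nu$. Start at its point $x_1$, with $y_1=y^*(x_1)$. The decision times are $1$ and the multiples of $q$, and the server sets $A_t=\chi\rho P_t^{-1}$. The total step between decisions is $O(\lambda)$, which is below $\epsilon_0$ for large $T$. The estimators are exact, so batching has no effect, and line 5 gives $\omega^m_t=G^m(z^m_t)$ for all $t$.

Suppose that $\varrho_0\le\|\bar x_s\|\le\nu$ and $\|l_s\|\le1$ for all $s\le t$. Then these $\bar z_s$ are bounded by a constant. In each round the clients start from a common point and take at most $q$ steps of size $O(\lambda/q)$ along Lipschitz fields. Thus, for $s\le t$,
\[
\|z^m_s-\bar z_s\|\le C\lambda,\qquad\|\bar\vartheta_s\|\le C\lambda,\qquad\|\bar w_s\|\le C,
\]
where $C$ now denotes constants independent of $t$, $T$ and $\tau$. Since $l_1=0$, \eqref{eq:lag} gives $\|l_s\|\le C(\lambda+\tau)$ for $s\le t+1$, and $\|\varepsilon_s\|\le C(\lambda+\tau)$ for $s\le t$. For small $\tau_0$ and large $T$, these bounds are below $\min\{1,\epsilon_0\}$.

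We have $V(\bar x_s)=(Q+N)\bar x_s$ for $s\le t$. So \eqref{eq:it} and steerability give $\varrho_0\le\|\bar x_{t+1}\|\le\nu$, which closes the induction. Finally, $\|\nabla F(\bar x_t)\|\ge\|\bar x_t\|\ge\varrho_0=:\epsilon_*$.
\end{proof}

The analysis in \cite{huang} treats the estimates $\omega_t^m$ as replaced by $\bar\omega_t$ at each synchronization. The proof also covers this variant. The offsets $\omega^m_t-G^m(z^m_t)$ still average to zero, and they shrink between synchronizations. A synchronization resets them to $\frac1M\sum_jG^j(z^j_t)-G^m(z_t^m)$. They are therefore bounded once $\|z^m_s-\bar z_s\|\le1$ is added to the induction hypothesis, and the same estimates follow.

\subsection{Proof of Lemma \ref{l:stab}}
For stability it suffices to prove
\begin{equation}\label{eq:L2}
\int_0^\infty\|x(t)\|^2dt\le C'\|x(0)\|^2,
\end{equation}
with $C'$ independent of $P(\cdot)$ and $x(0)$. Indeed, $\frac d{dt}\|x\|^2\le C''\|x\|^2$. Applying \eqref{eq:L2} from time $s$ gives $\|x(t)\|^2\le(1+C'C'')\|x(s)\|^2$ for $s\le t$. Integrating over $s$ gives $t\|x(t)\|^2\le C'(1+C'C'')\|x(0)\|^2$.

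\begin{proof}[Proof of parts (a) and (b)]
For scalar $P\succeq I$ and $\nu<1$, we have $\frac d{dt}\|x\|^2\le-2(1-\nu)\|x\|^2$. For full $P$,
\[
\frac d{dt}F(x)\le-\tfrac12\langle\nabla F,P\nabla F\rangle+\tfrac12\langle e,Pe\rangle\le-\tfrac12(1-\chi\nu^2)\|x\|^2 .
\]
Both inequalities imply \eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of part (c)]
If $\theta>1/10$, part (b) applies. So assume $\theta\le1/10$, and take $c$ small enough that $\nu\le1/10$. Divide $F$, $e$ and $V$ by $(1+\kappa)/2$, which only rescales time. Now $x-\nabla F(x)$ is $\theta$-Lipschitz. Hence $U(x)=x-V(x)$ is $\theta'$-Lipschitz, with $\theta'=\theta+\nu\le1/5$.

Take a solution on $[0,t_1]$ and extend it by its end values to all of $\R$. Put $u(t)=U(x(t))$ and
\[
\D_i(I)=\int_I|x_i-u_i|\,|\dot x_i|\,dt,\qquad\D=\sum_i\D_i(\R),\qquad W=\int\langle e(x),\dot x\rangle\,dt .
\]
Because $P$ is diagonal, $\D=\int_0^{t_1}\langle V,PV\rangle\,dt=-\int\langle V,\dot x\rangle\,dt$. Using $\|V(x)\|\ge\frac45\|x\|$ and $F(x)-F(0)\le\|x\|^2$, we obtain
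\begin{equation}\label{eq:en}
\int_0^{t_1}\|x\|^2dt\le2\D,\qquad\int\|\dot x\|^2dt\le\chi\D,\qquad\D\le\|x(0)\|^2+|W| .
\end{equation}
We will bound the work $W$ done by the bias in terms of the dissipation $\D$. Define the quadratic variation at scale $h$ by
\[
\Phi(h)^2=\frac1h\int_\R\|x(t+h)-x(t)\|^2dt .
\]
By Cauchy--Schwarz and \eqref{eq:en}, $\Phi(h)^2\le h\chi\D$.

\emph{Step 1: one coordinate.} Let $I=[t,t+h]$ and $\Delta=|x_i(t+h)-x_i(t)|$, and let $o$ be the length of the interval $u_i(I)$. The coordinate $x_i$ traverses a segment of length $\Delta$. The part of this segment outside $u_i(I)$ consists of at most two intervals, of total length at least $\Delta-o$. Hence
\[
\D_i(I)\ge\int_I\mathrm{dist}(x_i,u_i(I))\,|\dot x_i|\,dt\ge\tfrac14(\Delta-o)_+^2 .
\]
Any subinterval of $I$ with dyadic endpoints is a union of dyadic subintervals, with at most two from each level $j\ge1$. Bounding $o$ in this way, and using continuity, gives
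\[
\Delta\le2\sqrt{\D_i(I)}+\sqrt2\sum_{j\ge1}\Big(\sum_{l=1}^{2^j}\big|u_i(t+l2^{-j}h)-u_i(t+(l-1)2^{-j}h)\big|^2\Big)^{1/2}.
\]

\emph{Step 2: all scales.} Apply the norm $\big(\frac1h\int\sum_i(\cdot)^2dt\big)^{1/2}$ to both sides. We have $\frac1h\int\sum_i\D_i([t,t+h])\,dt=\D$, and $U$ is $\theta'$-Lipschitz. With $a=\sqrt2\theta'$, this yields
\[
\Phi(h)\le2\sqrt\D+a\sum_{j\ge1}\Phi(2^{-j}h).
\]
For $k\in\mathbb Z$, let $\Phi_k=\Phi(2^k/\chi)$ and $Y_k=2\sqrt\D+a\sum_{j<k}\Phi_j$. Since $\Phi_k\le2^{k/2}\sqrt\D$ and $a\le\sqrt2/5$, we have $Y_1\le3\sqrt\D$. Moreover $\Phi_k\le Y_k$, so $Y_{k+1}\le(1+a)Y_k$. Put $k_*=\lceil\log_2\chi\rceil$. For $1\le k\le k_*$,
\[
\Phi_k^2\le9(1+a)^{2\log_2\chi}\D\le9\chi^{5\theta'}\D .
\]
As $\chi^{5\nu}\le e^{5c}$, it follows that
\begin{equation}\label{eq:sum}
\sum_{k\le k_*}\Phi_k^2\le C\chi^{5\theta}(\log\chi)\,\D .
\end{equation}

\emph{Step 3: the work.} Let $W(h)=\frac1h\int\langle e(x(t)),x(t+h)-x(t)\rangle\,dt$. By dominated convergence, $W(h)\to W$ as $h\to0$. A shift of the integration variable gives
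\[
W(2h)-W(h)=\frac1{2h}\int\big\langle e(x(t))-e(x(t+h)),\,x(t+2h)-x(t+h)\big\rangle\,dt .
\]
Thus $|W(2h)-W(h)|\le\frac\nu2\Phi(h)^2$. For $h_*=2^{k_*}/\chi\in[1,2)$, the integrand of $W(h_*)$ is supported in $[-2,t_1]$. By Cauchy--Schwarz and \eqref{eq:en},
\[
|W(h_*)|\le\nu\big(2\|x(0)\|^2+2\D\big)^{1/2}\Phi_{k_*}\le\nu\big(\|x(0)\|^2+\D+\tfrac12\Phi_{k_*}^2\big).
\]
Telescoping over scales and using \eqref{eq:sum}, we get
\[
|W|\le\nu\|x(0)\|^2+C\nu\chi^{5\theta}(\log\chi)\,\D\le\|x(0)\|^2+\tfrac12\D
\]
for small $c$. Then \eqref{eq:en} gives $\D\le4\|x(0)\|^2$ for every $t_1$, which proves \eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of part (d)]
Here $\nabla F(x)=x$, so $\dot x=-P(x-u)$ with $u=-e(x)$. We work on $[0,2]$. For a path $z$, define the seminorm
\[
[z]=\sup\ n^{-1/2}\sum_{k=1}^n\|\Delta_kz\| .
\]
The supremum is over all $n$ and all choices of $n$ non-overlapping intervals, and $\Delta_k$ is the increment over the $k$-th interval. Let $\cL v$ be the solution of $\dot z=-P(z-v)$ with $z(0)=0$. We claim that for continuous $u$ and $b>0$,
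\begin{equation}\label{eq:L}
\max\{[u],\sup_t\|u(t)\|\}\le b\quad\Longrightarrow\quad[\cL u]\le C_1b\log(2d),
\end{equation}
where $C_1$ is absolute.

\emph{Step 1: decomposition.} Put $u^0=0$. For $j\ge1$, let $u^j$ be the step function that starts at $u(0)$ and is reset to the current value of $u$ whenever $\|u-u^j\|$ reaches $2^{-j}b$. Since $[u]\le b$, there are at most $4^j$ resets. Thus $v^j=u^j-u^{j-1}$ has at most $2\cdot4^j$ pieces, and its successive values $c_1,c_2,\dots$ have norm at most $3\cdot2^{-j}b$. The series $u=\sum_{j\ge1}v^j$ converges uniformly, and so does $\cL u=\sum_j\cL v^j$.

\emph{Step 2: three bounds for each term.} By variation of constants, $(\cL v)_i(t)=\E\,v_i(\sigma_i(t))$. Here $\sigma_i(t)$ is the last point before $t$ of a Poisson process with intensity $P_{ii}(\cdot)$, and the value is $0$ if there is no such point. Since $\sigma_i$ is nondecreasing, each piece of $v^j$ starts at most one nonzero increment of $v_i^j\circ\sigma_i$ and ends at most one. Minkowski's inequality gives, for $s\in\{1,2\}$,
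\[
\Big(\sum_k|\Delta_k(\cL v^j)_i|^s\Big)^{1/s}\le2\Big(\sum_l|c_{l,i}|^s\Big)^{1/s}.
\]
Fix $n$ intervals and put $\Sigma_j=n^{-1/2}\sum_k\|\Delta_k\cL v^j\|$. The case $s=2$ gives $\Sigma_j\le2(\sum_l\|c_l\|^2)^{1/2}\le9b$. The case $s=1$ gives $\Sigma_j\le12b\,2^j\sqrt{d/n}$. Finally, each coordinate of $\cL v^j$ is bounded by $3\cdot2^{-j}b$, so $\Sigma_j\le6b\,2^{-j}\sqrt{dn}$. Together,
\[
\Sigma_j\le12b\min\big\{1,\ \sqrt d\;2^{-|j-\log_2\sqrt n|}\big\}.
\]
Summing over $j$ proves \eqref{eq:L}.

\emph{Step 3: contraction.} Write $x=x^\circ+\cL u$, where $\dot x^\circ=-Px^\circ$ and $x^\circ(0)=x(0)$. Each coordinate of $x^\circ$ moves monotonically toward zero. Hence $[x^\circ]\le\|x(0)\|$ and $\|x^\circ(2)\|\le e^{-2}\|x(0)\|$. The path $x$ is Lipschitz, so $[x]<\infty$, and \eqref{eq:L} applies with $b=\nu(\|x(0)\|+[x])$. If $C_1\nu\log(2d)\le1/16$, then
\[
[x]\le\|x(0)\|+[\cL u],\qquad[\cL u]\le\tfrac1{16}\big(\|x(0)\|+[x]\big).
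\]
So $[x]\le2\|x(0)\|$ and $[\cL u]\le\frac3{16}\|x(0)\|$. Therefore $\|x(t)\|\le3\|x(0)\|$ on $[0,2]$, and $\|x(2)\|\le(e^{-2}+\frac3{16})\|x(0)\|\le\frac12\|x(0)\|$. Repeating the argument on successive intervals of length $2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:up}}
\begin{proof}
By Lemmas \ref{l:bias} and \ref{l:stab}, $V$ is stable for the family. Below, $C$ is independent of $T$, $\tau$, $z_1$ and the rule, and $T$ is large. For a random sequence write $|a|_T^2=\sum_{t\le T}\E\|a_t\|^2$, summing also over clients when $a$ has a client index. All such quantities below are finite, by induction on $t$.

\emph{Step 1: from the flow to the iterates.} Let $h=\gamma T^{-1/3}$, so that $h_t\asymp h$. Split the iterations into blocks whose steps $h_t$ sum to a number in $[t_0,t_0+1]$; the last block may be shorter. Let $X_k$ be the first iterate $\bar x_t$ of block $k$, and let $E_k$ be the sum of $h_t\|\varepsilon_t\|$ over that block.

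Compare \eqref{eq:it} with the flow that starts at $X_k$ and uses the same matrices. The local truncation errors are at most $Ch_t^2\|X_k\|$. By the discrete Gronwall inequality, the two differ by at most $C(h\|X_k\|+E_k)$ throughout the block. Hence
\[
\|X_{k+1}\|\le\tfrac12\|X_k\|+CE_k,\qquad\|\bar x_t\|\le C(\|X_k\|+E_k)\ \text{ within block }k .
\]
Each block has at most $C/h$ steps, and $E_k^2\le Ch\sum_{t\in\text{block }k}\|\varepsilon_t\|^2$. These bounds hold on every sample path. Squaring, summing and taking expectations gives
\begin{equation}\label{eq:iss}
|\bar x|_T\le Ch^{-1/2}\|x_1\|+C|\varepsilon|_T .
\end{equation}

\emph{Step 2: the estimators.} Let $\tilde G^m(z)=\E\,G^m(z;\xi)$ and $H=\nabla^2_{yy}g^m(z)$. The Neumann factor has mean $H^{-1}(I-(I-H/\ell)^K)$, norm at most $K$, and Lipschitz constant at most $K^2$. The other two factors are independent of it and of each other, are Lipschitz, and have bounded second moments. Thus
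\begin{gather*}
\|\tilde G^m-G^m\|\le1/T,\qquad\E\|G^m(z;\xi)-\tilde G^m(z)\|^2\le CK^2,\\
\E\|G^m(z;\xi)-G^m(z';\xi)\|^2\le CK^4\|z-z'\|^2 .
\end{gather*}
The error $r^m_t=\omega^m_t-\tilde G^m(z^m_t)$ satisfies $r^m_{t+1}=(I-\Gamma_{t+1})r^m_t+n^m_{t+1}$, where $n^m_{t+1}$ is a martingale difference. If $q_t\in\{1,q\}$ is the batch size at step $t$, then
\[
\E\|n^m_{t+1}\|^2\le CK^2T^{-4/3}+CK^4q_t^{-1}\,\E\|z^m_{t+1}-z^m_t\|^2 .
\]
A local step has length at most $C\lambda T^{-1/3}\|\omega^m_t\|$. If $q\mid t$, all clients agreed at time $t-q+1$, so Cauchy--Schwarz gives
\[
q^{-1}\|z^m_{t+1}-z^m_t\|^2\le C\lambda^2T^{-2/3}\sum_{j=1}^M\sum_{s=t-q+1}^t\|\omega^j_s\|^2 .
\]
Hence $|n|_T^2\le CK^2T^{-1/3}+CK^4\lambda^2T^{-2/3}|\omega|_T^2$. We also have $\E\|r_1^m\|^2\le CK^2/q$ and
\[
\E\|r^m_{t+1}\|^2\le(1-T^{-2/3}/C)\,\E\|r^m_t\|^2+\E\|n^m_{t+1}\|^2 .
\]
Summation yields $|r|_T\le CKT^{1/6}+CK^2\lambda|\omega|_T$.

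The drift $z^m_t-\bar z_t$ accumulates over at most $q$ steps, so $|z-\bar z|_T\le C\lambda|\omega|_T$. Since $K^2\lambda\to0$, we obtain $|\vartheta|_T\le CKT^{1/6}+o(1)|\omega|_T$. Assumption \ref{a:ben} gives $G^m(0)=0$, and hence $|\omega|_T\le C|\bar z|_T+|\vartheta|_T$. Therefore
\begin{equation}\label{eq:est}
|\vartheta|_T\le CKT^{1/6}+o(1)|\bar z|_T,\qquad|\omega|_T\le CKT^{1/6}+C|\bar z|_T .
\end{equation}

\emph{Step 3: conclusion.} Since $a_t\asymp\lambda T^{-1/3}$, summing the recursion \eqref{eq:lag} gives
\[
|l|_T\le C\lambda^{-1/2}T^{1/6}\|l_1\|+C|\vartheta|_T+C\tau|\omega|_T .
\]
Also $|\varepsilon|_T\le|\vartheta|_T+C|l|_T$, and $|\bar z|_T\le C|\bar x|_T+|l|_T$ because $y^*(0)=0$. Combining these bounds with \eqref{eq:iss} and \eqref{eq:est} gives
\[
|\bar z|_T\le\tilde O(T^{1/6})+(C\tau+o(1))\,|\bar z|_T .
\]
For $\tau\le\tau_0:=\min\{1,1/(4C)\}$ we conclude that $|\bar z|_T^2=\tilde O(T^{1/3})$. The stated rate follows from $\|\nabla F(x)\|\le\kappa\|x\|$. Each client uses $O(KT)$ samples and there are at most $T/q$ rounds, so $T=\tilde O(\epsilon^{-3})$ gives both complexity bounds.
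\end{proof}

\end{document}
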